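\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sx}{\mathcal{S}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sparse Label Propagation without Knowing the Cluster Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The network nullspace property guarantees that total variation minimization recovers a clustered graph signal from $k$ noiseless labels, provided they are placed correctly relative to the unknown cluster boundaries. We study the cost of not knowing this placement. Consider a connected graph with $N$ nodes, edge weights at least one and total weight $\Lambda$, and a signal that has the property, with a fixed constant $\kappa>1$, for \emph{some} set of $k$ nodes. We give a randomized polynomial-time algorithm which, before seeing any label, selects
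$O\big((k/\varepsilon)^{(\kappa+1)/(\kappa+3)}\Lambda^{2/(\kappa+3)}\big)$
nodes and reweights the edges. One total variation minimization then mislabels an expected fraction at most $\varepsilon$ of the nodes. Assuming subexponentially secure pseudorandom functions of logarithmic depth, we prove that the exponent $2/(\kappa+3)$ is optimal for every $1<\kappa<3$ among non-adaptive schemes with a polynomial-time decoder, already for polylogarithmic $k$. For the usual constant $\kappa=2$ the exponent is thus $2/5$. If instead $\kappa$ is at least a constant multiple of $\log\Lambda$, then $O(k/\varepsilon)$ selected labels suffice. For a large enough multiple, so do $O(k\log^2 N/\varepsilon)$ random labels.
\end{abstract}

\section{Introduction}

Many large datasets come with a graph that records which data points are similar. Labels are expensive, so one acquires a few and lets the graph determine the rest. Sparse label propagation (SLP), proposed by Jung, Hero, Mara and Jahromi \cite{slp}, returns a signal of least total variation (TV) among those that agree with the known labels. Its analysis imports a tool from compressed sensing, the network nullspace property (NNSP), under which recovery is exact.

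One feature of compressed sensing is missing from this theory. There, the measurements are designed without knowing the support of the signal. The NNSP is a joint condition on the labelled nodes and the cluster boundaries. It says that some $k$ labels would be enough, but to find them one seems to need the answer.

In this paper we ask how many labels an efficient learner needs if it knows only that a good placement of $k$ labels \emph{exists}, and must fix all its queries in advance.

\subsection{Existing Work}

For binary labels, SLP is the minimum cut method of \cite{bc}. The recovery conditions of \cite{slp} and their flow versions \cite{tv} take the sampling set as given.

Known guarantees for signal-independent sampling are proportional to the weight of the cluster boundary. This is the case for random labels \cite{kleinberg,blrr} and for the label selection criterion of \cite{gb,cgvz}, which can now be optimized approximately \cite{clm,jmp}. The adaptive algorithm of \cite{s2} pays for every boundary node. A signal determined by two labels can have a third of the total edge weight on its boundary (Section~\ref{sec:problem}), so these results say little in terms of $k$. We know of no earlier non-adaptive guarantee relative to the best signal-dependent sampling set.

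Several of our tools have precedents. Our edge weights come from a graph analogue of inverse mean curvature flow \cite{hi,moser}, computed in the manner of lexicographically optimal flows \cite{megiddo}. Reweighting has been used for Laplacian learning with few labels \cite{cs}. Our sampler adapts the stable lotteries of \cite{cjmw}. The lower bounds follow the cryptographic approach of \cite{kv}, and their gadgets use ideas from near-unanimity interpolation \cite{bp} and from orientations of hypercube subgraphs \cite{hlw}.

\subsection{Contributions and Outline}

Section~\ref{sec:problem} defines the signals that satisfy the NNSP with constant $\kappa$ for some $k$ nodes. Section~\ref{sec:alg} gives a sampling rule and a reweighting of SLP, both independent of the signal. Section~\ref{sec:main} contains the results. For fixed $\kappa$, the number of labels grows with the total weight $\Lambda$ as $\Lambda^{2/(\kappa+3)}$ (Theorem~\ref{thm:upper}). Under a cryptographic assumption, no non-adaptive scheme with an efficient decoder has a smaller exponent when $1<\kappa<3$ (Theorem~\ref{thm:lower}). Proposition~\ref{prop:three} explains the role of the value $3$, and Theorem~\ref{thm:random} treats random labels. Proofs are in the appendix.

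\subsection{Notation}

For a node set $X$, $\partial X$ is the set of edges with exactly one endpoint in $X$. Weights and masses are extended to sets by summation, as in $W(\partial X)$ and $\mu(X)$. For disjoint node sets, $W(X,Y)$ is the weight of the edges between them. The strength of node $i$ is $d_i=\sum_jW_{ij}$. Inputs to algorithms are rational, and a randomized algorithm may draw from an explicitly given distribution.

\section{The Semi-Supervised Learning Problem}
\label{sec:problem}

The data graph $(\V,\E,\mathbf W)$ is undirected and connected, with $N\ge2$ nodes. Throughout, the weights are scaled so that $W_e\ge1$ for all edges, and
\[
\Lambda:=W(\E).
\]
For an unweighted graph, $\Lambda$ is the number of edges. The weighted incidence matrix $\mD$ satisfies $|(\mD\vx)_e|=W_{ij}|x_i-x_j|$ for $e=\{i,j\}$, so $\|\mD\vx\|_1$ is the TV of $\vx\in\mathbb R^\V$. The \emph{boundary} of $\vx$ is $\Sx=\{\{i,j\}\in\E:x_i\ne x_j\}$.

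\begin{definition}
Let $\kappa>1$. A signal $\vx$ is \emph{$(k,\kappa)$-resolvable} if there is a \emph{resolving set} $\R\subseteq\V$ with $1\le|\R|\le k$ such that
\begin{equation}\label{nnsp}
\|(\mD\vu)_{\E\setminus\Sx}\|_1\ge\kappa\|(\mD\vu)_\Sx\|_1
\quad\text{for all $\vu$ that vanish on $\R$.}
\end{equation}
\end{definition}

For $\kappa=2$, condition \eqref{nnsp} is the NNSP of \cite{slp}. By integrating over the sets $\{u>t\}$ and $\{u<-t\}$, $t>0$, it is equivalent to
\begin{equation}\label{cuts}
W(\partial X\setminus\Sx)\ge\kappa W(\partial X\cap\Sx)
\quad\text{for all }X\subseteq\V\setminus\R.
\end{equation}
By the triangle inequality, $\vx$ is then the unique signal of least TV with its values on $\R$.

As an example, join each of many nodes to two hubs, to one with weight $2$ and to the other with weight $1$. Give the hubs different labels and each other node the label of its stronger hub. This signal is $(2,2)$-resolvable, and its boundary has weight $\Lambda/3$.

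The learner observes $\vx$ without noise on a sampling set $\M$ and outputs $\hat\vx$. Its error, with respect to a probability distribution $\mu$ on $\V$, is
\[
\err(\hat\vx):=\mu(\{i:\hat x_i\ne x_i\}).
\]
Unless stated otherwise, it knows the graph, $\mu$ and $\kappa$, but neither $\R$ nor $\Sx$.

There are at most $(2N)^k$ binary $(k,\kappa)$-resolvable signals. Exhaustive search therefore learns them to error $\varepsilon$ from $O(k\log N/\varepsilon)$ random labels. Our question is what can be done in polynomial time.

\section{Reweighted Sparse Label Propagation}
\label{sec:alg}

Both the sampling set and the new weights come from a flow that carries the mass $\mu$ to the labelled nodes.

\begin{definition}\label{def:flow}
Let $\M\ne\emptyset$. A \emph{spreading flow} from $\mu$ to $\M$ consists of a potential $\varphi:\V\to[0,\infty)$ that vanishes on $\M$, and values $f_{ij}=-f_{ji}$ on the edges, such that
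\begin{gather}
f_{ij}=W_{ij}\varphi_i\ \text{ if }\varphi_i>\varphi_j,
\qquad |f_{ij}|\le W_{ij}\varphi_i\ \text{ if }\varphi_i=\varphi_j,\label{flux}\\
\textstyle\sum_jf_{ij}=\mu_i\quad\text{for all }i\notin\M.\label{cons}
\end{gather}
\end{definition}

The potential exists, is unique and is computable in polynomial time (Lemma~\ref{lem:flow}). A node $o\in\M$ absorbs the mass
\[
\pi^\M(o):=\mu_o+\sum_jW_{oj}\varphi_j ,
\]
and these masses sum to one. The \emph{influence} of a node is the mass it would absorb if it were labelled too:
\begin{equation}\label{infl}
a_\M(u):=\pi^{\M\cup\{u\}}(u)\ \text{ for }u\notin\M,
\qquad a_\M(u):=0\ \text{ for }u\in\M.
\end{equation}
Algorithm~\ref{alg:select} makes the expected influence of every node small.

\begin{algorithm}[ht]
\caption{Selecting the sampling set}\label{alg:select}
\begin{algorithmic}[1]
\Statex \textbf{Input:} data graph, distribution $\mu$, integer $1\le m\le N$.
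\State Let $\M^{(1)}$ consist of $m$ nodes of largest strength.
\State Root a spanning tree. While possible, put into $\M^{(2)}$ a deepest node whose remaining subtree has mass at least $1/m$, and delete that subtree.
\State Set $p_u:=1$ for all $u$. For $t=1,\dots,T:=\lceil m\ln N\rceil$, form $\M_t$ from $m$ independent draws from $p/\|p\|_1$, and update $p_u:=p_u(1+a_{\M_t}(u))$ for all $u$. Let $\M^{(3)}$ be a uniformly random one of $\M_1,\dots,\M_T$.
\Statex \textbf{Output:} $\M:=\M^{(1)}\cup\M^{(2)}\cup\M^{(3)}$, of size at most $3m$.
\end{algorithmic}
\end{algorithm}

Let $\varphi$ be the potential for the selected set $\M$, and put
\begin{equation}\label{weights}
\gamma:=\frac2{\kappa+1},\qquad
\omega_{ij}:=W_{ij}\max\{\varphi_i,\varphi_j\}^{1-\gamma}.
\end{equation}
Round these weights to rationals $\tilde\omega_e\ge0$ with $\sum_e|\tilde\omega_e-\omega_e|\le1/m$. \emph{Reweighted SLP} returns any
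\begin{equation}\label{slp}
\hat\vx\in\argmin_{\mathbf z}\sum_{\{i,j\}\in\E}\tilde\omega_{ij}|z_i-z_j|
\quad\text{s.t. }z_i=x_i\text{ for all }i\in\M.
\end{equation}
This linear program is an ordinary SLP problem, so the message passing of \cite{slp} applies to it. The preprocessing is centralized, but it is done only once for all signals.

\section{When is Reweighted SLP Accurate?}
\label{sec:main}

Our first result allows arbitrary real label values.

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg:select} and reweighted SLP run in polynomial time and use at most $3m$ labels. For every $(k,\kappa)$-resolvable signal,
\begin{equation}\label{main}
\Ex\err(\hat\vx)\le160\,\frac{\kappa+1}{\kappa-1}\cdot\frac km
\Big(\frac{2\Lambda}m\Big)^{2/(\kappa+1)}.
\end{equation}
Suppose $\M^{(3)}$ is replaced by the union of $\lceil\log_2(N/\delta)\rceil$ independent runs of Step~3. Then, with probability at least $1-\delta$, the error is at most twice this bound for all $k$ and all $(k,\kappa)$-resolvable signals simultaneously.
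\end{theorem}

For fixed $\kappa$, expected error $\varepsilon$ is thus reached with
\[
O\Big((k/\varepsilon)^{(\kappa+1)/(\kappa+3)}\,\Lambda^{2/(\kappa+3)}\Big)
\]
labels. If $\kappa\ge\max\{3,c\ln\Lambda\}$ for a constant $c>0$, the bound \eqref{main} is $O(k/m)$. That order cannot be improved. On a star with $2m$ leaves and uniform $\mu$, give $k-1\le m$ random leaves independent Gaussian values and all other nodes the value zero. This signal is $(k,\kappa)$-resolvable for every $\kappa$, and any $m$ labels fixed in advance leave expected error at least $(k-1)/(4m+2)$.

For constant $\kappa$, exhaustive search avoids the power of $\Lambda$ on binary signals. A matching lower bound for such signals therefore has to be computational.

\begin{assumption}\label{ass}
For all large $n$ there are a random key $y\in\{0,1\}^\ell$, with $\ell=(\log n)^{O(1)}$, and Boolean functions $F_1,\dots,F_n$, each with a fan-in two circuit of depth $O(\log\log n)$, such that circuits of size polynomial in $n$ distinguish $(F_1(y),\dots,F_n(y))$ from a uniform string only with advantage $o(1)$.
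\end{assumption}

This holds if some pseudorandom function in $\mathrm{NC}^1$ is secure against circuits of size $2^{\ell^c}$ for a constant $c>0$: take $\ell\approx(\log n)^{2/c}$ and evaluate it at $n$ fixed inputs. The function of Naor and Reingold \cite{nr} qualifies under the subexponential decisional Diffie--Hellman assumption.

\begin{theorem}\label{thm:lower}
Suppose Assumption~\ref{ass} holds, and fix $1<\kappa<3$ and $\eta>0$. There is a sequence of weighted graphs with $\Lambda\to\infty$, each with a random binary $(k,\kappa)$-resolvable signal, where $k=(\log\Lambda)^{O(1)}$, such that the following holds for uniform $\mu$. For every randomized polynomial-time decoder and all sufficiently large graphs in the sequence, every sampling set that is independent of the signal and satisfies
\[
|\M|\le\Lambda^{2/(\kappa+3)-\eta}
\]
gives $\Ex\err(\hat\vx)\ge1/3$. This remains true if the decoder is also told the resolving set, without its labels.
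\end{theorem}

Under Assumption~\ref{ass}, the exponent of Theorem~\ref{thm:upper} is therefore exact for $1<\kappa<3$. It equals $2/5$ for the NNSP of \cite{slp}. The next result shows that Theorem~\ref{thm:lower}, including its last sentence, is false for $\kappa>3$.

\begin{proposition}\label{prop:three}
Let $\kappa>3$ and $m\ge k$. For every graph and every $\mu$ there exists a distribution over sampling sets of size at most $m$ such that a polynomial-time decoder, told the resolving set but not its labels, has $\Ex\err(\hat\vx)\le k/m$ for every $(k,\kappa)$-resolvable signal.
\end{proposition}

We do not claim that this distribution can be computed efficiently. With unrestricted preprocessing and this side information, the optimal exponent jumps from $1/3$ to $0$ as $\kappa$ passes $3$, again under Assumption~\ref{ass}.

Finally, suppose the learner cannot choose the labelled nodes, which are drawn independently from $\mu$.

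\begin{theorem}\label{thm:random}
\textup{(a)} Let $\kappa\ge10(1+\ln\Lambda)$. An algorithm that knows $k$, but not $\mu$, learns every $(k,\kappa)$-resolvable signal to error $\varepsilon$, with probability at least $1-\delta$, from $O\big((k\log^2N+\log(1/\delta))/\varepsilon\big)$ random labels in expected polynomial time.

\textup{(b)} Suppose Assumption~\ref{ass} holds and fix $0<\eta<1/2$. There are weighted graphs with $\Lambda\to\infty$, distributions $\mu$, and random binary $(k,\kappa)$-resolvable signals with $k=\Lambda^{o(1)}$ and $\kappa\ge(\ln\Lambda)^{1/2-\eta}$, on which every polynomial-time learner with at most $\Lambda^{1-\eta}$ random labels eventually has $\Ex\err(\hat\vx)\ge1/3$.
\end{theorem}

Under Assumption~\ref{ass}, choosing the labels thus matters even when the choice cannot depend on the signal. For a large constant $\kappa$ and $k=\Lambda^{o(1)}$, a small power of $\Lambda$ selected labels gives any fixed accuracy, while almost $\Lambda$ random labels may not.

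\section{Conclusions}

The NNSP can be exploited without knowing where it holds. After a signal-independent choice of labels and weights, one run of SLP competes with every placement of $k$ labels. For $1<\kappa<3$ its dependence on the total weight has the best exponent available to an efficient non-adaptive learner, under Assumption~\ref{ass}.

We do not know the optimal exponent for $\kappa\ge3$ when the resolving set is not revealed, or whether the lower bounds hold on unweighted graphs. For random labels, a gap remains between $\kappa\approx\sqrt{\log\Lambda}$ and $\kappa\approx\log\Lambda$. We have not tested the method numerically.

\appendix
\section*{Appendix - Proof of Main Results}

The proof of Theorem~\ref{thm:upper} has three steps. The weights \eqref{weights} preserve enough of the NNSP to make errors away from $\R$ costly (Lemma~\ref{lem:margin}). Under these weights, an unlabelled node of small influence can be cut off cheaply (Lemma~\ref{lem:isolate}). The sampler makes each influence small (Lemma~\ref{lem:sampler}). For the lower bound, we hide a pseudorandom key at one of $n$ addresses and connect all addresses to the outputs with little total weight.

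\subsection*{Spreading flows}

By \eqref{flux}, every edge satisfies $-W_{ij}\varphi_j\le f_{ij}\le W_{ij}\varphi_i$. In particular, by \eqref{cons}, a node $i\notin\M$ with $\varphi_i=0$ has $\mu_i=0$ and no neighbour of positive potential.

Let $(\varphi,f)$ and $(\varphi',f')$ both satisfy \eqref{flux}, and let $\varphi_i>\varphi'_i$. Then
\begin{align}
\varphi_i>\varphi_j&\ \Longrightarrow\ f_{ij}-f'_{ij}\ge W_{ij}(\varphi_i-\varphi'_i),\label{cmp1}\\
\varphi_j\le\varphi'_j&\ \Longrightarrow\ f_{ij}\ge f'_{ij}.\label{cmp2}
\end{align}
The first implication is immediate. For the second we may assume $\varphi_i\le\varphi_j$. Then $\varphi'_i<\varphi'_j$, so $f'_{ij}=-W_{ij}\varphi'_j\le-W_{ij}\varphi_j\le f_{ij}$.

\begin{lemma}\label{lem:flow}
A spreading flow exists and can be computed in polynomial time. Its potential is unique and does not increase at any node when $\M$ grows. Hence neither do $a_\M(u)$ and $\pi^\M(o)$, $o\in\M$.
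\end{lemma}

\begin{proof}
We assign potentials in non-increasing order. Let $X$, initially empty, be the set treated so far, and let $U=\V\setminus(X\cup\M)$. For $j\in U$ and $Y\subseteq U$ put
\[
\nu_j=\mu_j+\sum_{i\in X}W_{ij}\varphi_i,\qquad b(Y)=W(Y,\V\setminus(X\cup Y)).
\]
Let $c\ge0$ be least such that $\nu(Y)\le c\,b(Y)$ for all $Y\subseteq U$. Initially $c\le1$, by connectivity. If $c=0$, give $U$ potential zero and stop.

Otherwise choose $Y$ with $\nu(Y)=c\,b(Y)>0$. Set $\varphi=c$ on $Y$, and send $cW_{ij}$ along each edge from $Y$ to $\V\setminus(X\cup Y)$. The remaining supplies in $Y$ sum to zero, and those in any $Z\subseteq Y$ sum to at most $cW(Z,Y\setminus Z)$. By the max-flow min-cut theorem they can be balanced inside $Y$ with $|f_e|\le cW_e$. Now add $Y$ to $X$. For $Z\subseteq U\setminus Y$, the inequality for $Y\cup Z$ gives
\[
\nu(Z)+cW(Y,Z)\le c\big(b(Z)-W(Y,Z)\big),
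\]
so the next value of $c$ is no larger. After at most $N$ stages, \eqref{flux} and \eqref{cons} hold. Each stage is a parametric minimum cut computation and adds polynomially many bits to a common denominator.

Let $\varphi,\varphi'$ belong to $\M\subseteq\M'$, and suppose $Z=\{\varphi'>\varphi\}$ is nonempty. It avoids $\M'$, so both flows have net outflow $\mu(Z)$ from $Z$. By \eqref{cmp2}, with the roles exchanged, $f'_{ij}\ge f_{ij}$ whenever $i\in Z$ and $j\notin Z$. So equality holds on all these edges, and \eqref{cmp1} forces $\varphi_i<\varphi'_i\le\varphi'_j\le\varphi_j$. Then $f_{ij}<0$ on all of $\partial Z\ne\emptyset$, contradicting $\mu(Z)\ge0$. Taking $\M'=\M$ gives uniqueness.
\end{proof}

\subsection*{The upper bound}

In the next two lemmas, $(\varphi,f)$ is a spreading flow to $\M$ and $\omega$ is given by \eqref{weights}.

\begin{lemma}\label{lem:margin}
If \eqref{nnsp} holds and $X\subseteq\{\varphi>0\}\setminus\R$, then
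\[
\omega(\partial X\setminus\Sx)-\omega(\partial X\cap\Sx)\ge(1-\gamma)\sum_{i\in X}\mu_i\varphi_i^{-\gamma}.
\]
\end{lemma}

\begin{proof}
Let $u_i=\varphi_i^{1-\gamma}$ and $g_i=\varphi_i^{-\gamma}$ on $X$, and let both vanish elsewhere. Let $s_e$ be the indicator of $e\in\Sx$. We claim that each edge $e=\{i,j\}$ satisfies
\begin{equation}\label{edge}
(1-2s_e)\,\omega_e\mathbf 1\{e\in\partial X\}\ge(1-\gamma)f_{ij}(g_i-g_j)+(\gamma-2s_e)W_e|u_i-u_j|.
\end{equation}
We use the tangent inequality
\begin{equation}\label{tan}
b^{1-\gamma}\le(1-\gamma)\,b\,c^{-\gamma}+\gamma c^{1-\gamma}\qquad(b,c>0).
\end{equation}
Both sides of \eqref{edge} vanish if neither endpoint is in $X$, or if both are and their potentials agree. Three cases remain.
\begin{itemize}
\item Let $i,j\in X$ and $\varphi_i>\varphi_j$. The right side is at most
$W_e[\varphi_i^{1-\gamma}-(1-\gamma)\varphi_i\varphi_j^{-\gamma}-\gamma\varphi_j^{1-\gamma}]$, which is nonpositive by \eqref{tan}.
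\item Let $i\in X$, $j\notin X$ and $\varphi_i\ge\varphi_j$. Then $f_{ij}g_i\le\omega_e=W_eu_i$, which gives \eqref{edge}.
\item Let $i\in X$, $j\notin X$ and $\varphi_i<\varphi_j$, so that $f_{ij}=-W_e\varphi_j$. If $s_e=0$, the right side is at most $\gamma W_eu_i\le\omega_e$. If $s_e=1$, it equals
$-W_e[(1-\gamma)\varphi_j\varphi_i^{-\gamma}+(2-\gamma)\varphi_i^{1-\gamma}]$, which is at most $-\omega_e$ by \eqref{tan}.
\end{itemize}
Sum \eqref{edge} over all edges. By \eqref{cons}, the first terms on the right sum to $(1-\gamma)\sum_{i\in X}\mu_ig_i$. The second terms sum to $\gamma\|\mD\vu\|_1-2\|(\mD\vu)_\Sx\|_1$. This is nonnegative by \eqref{nnsp}, since $\gamma(\kappa+1)=2$.
\end{proof}

\begin{lemma}\label{lem:isolate}
Let $u$ be a node with $\varphi_u>0$, and let $a=a_\M(u)$. There is a set $Y_u\ni u$ with
\[
\mu(Y_u)\le2a,\qquad\omega(\partial Y_u)\le2(6a)^{1-\gamma}d_u^\gamma.
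\]
\end{lemma}

\begin{proof}
Put $t=\varphi_u$, and let $(\varphi',f')$ be a spreading flow to $\M\cup\{u\}$. The sets
\[
Z=\{i:\varphi_i\ge t,\ \varphi_i>\varphi'_i\}\ \supseteq\ Z'=\{i:\varphi_i\ge t,\ \varphi'_i\le t/2\}
\]
contain $u$ and avoid $\M$. The net outflow from $Z$ is $\mu(Z)$ for $f$ and $\mu(Z)-a$ for $f'$. By \eqref{cmp1} and \eqref{cmp2}, $f-f'$ is nonnegative on every edge leaving $Z$.

Let $E_1$ be the set of edges from $Z'$ to $\{\varphi<t\}$. They leave $Z$, and on them $f_{ij}-f'_{ij}\ge W_{ij}t/2$. Hence $tW(E_1)\le2a$. Let $E_2=\partial Z'\setminus E_1$. The outward flow $f'_{ij}$ is at most $W_{ij}t/2$ on $E_1$. On $E_2$ we have $\varphi'_j>t/2\ge\varphi'_i$, so it is at most $-W_{ij}t/2$. Therefore
\[
\mu(Z')-a\le a-tW(E_2)/2.
\]
It follows that $\mu(Z')\le2a$ and $tW(\partial Z')\le6a$.

For a set $Y\subseteq\{\varphi=t\}$, let $b(Y)$ be the weight of the edges from $Y$ to $\{\varphi\le t\}\setminus Y$. These edges carry at most $tb(Y)$ out of $Y$. Every other edge of $\partial Y$ carries $W_{ij}\varphi_j$ into $Y$, and by \eqref{cons} these inflows total at most $tb(Y)$. All edges of $\partial Y$ have an endpoint of potential $t$, so
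\[
\omega(\partial Y)\le t^{-\gamma}\cdot2tb(Y)=2\big(tb(Y)\big)^{1-\gamma}b(Y)^\gamma.
\]
Now $b(\{u\})\le d_u$ and $b(Z'\cap\{\varphi=t\})\le6a/t$. Let $Y_u$ be whichever of these two subsets of $Z'$ has the smaller value of $b$.
\end{proof}

\begin{lemma}\label{lem:sampler}
Let $\M\mapsto\pi^\M$ be any rule that assigns to each nonempty node set a probability vector on it, and define influences by \eqref{infl}. For any $m\ge1$, Step~3 of Algorithm~\ref{alg:select} gives $\Ex\,a_{\M^{(3)}}(u)\le3/m$ for every $u$.
\end{lemma}

\begin{proof}
Let $u_0,\dots,u_m$ be independent and identically distributed. The influence of $u_i$ with respect to the other $m$ draws is $\pi^{\{u_0,\dots,u_m\}}(u_i)$ if $u_i$ occurs once, and zero otherwise. These influences sum to at most one, so each has mean at most $1/(m+1)$.

Hence each round multiplies $\|p\|_1$ by a factor of conditional mean at most $1+1/m$. At the end, $\Ex\ln\|p\|_1\le\ln N+T/m\le2T/m$ by Jensen's inequality. Since $1+a\ge2^a$ on $[0,1]$, we also have $\ln\|p\|_1\ge\ln2\cdot\sum_ta_{\M_t}(u)$. Divide by $T\ln2$.
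\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Removing $\M^{(2)}$ from the spanning tree leaves components of mass less than $1/m$. If $X$ avoids $\M$, each component that meets $X$ contributes its own tree edge to $\partial X$. Thus $\mu(X)\le W(\partial X)/m$. If $\max\varphi>0$, the set $X$ of maximizers has $\mu(X)=W(\partial X)\max\varphi$. We conclude that $\varphi\le1/m$. By Step~1, all nodes outside $\M$ have strength at most $\Delta:=2\Lambda/m\ge1$.

Let $Y$ be the union of the sets $Y_u$ over $u\in\R$ with $\varphi_u>0$, and let
\[
X=\{i\notin Y:\varphi_i>0,\ \hat x_i<x_i\}.
\]
Take an edge $\{i,j\}\in\partial X$ outside $\Sx\cup\partial Y$, with $i\in X$. Then $j\notin Y$, and either $\varphi_j>0$ or $j\in\M$. In both cases $\hat x_j\ge x_j=x_i>\hat x_i$. Raising $\hat\vx$ slightly on $X$ is feasible and reduces the cost of every such edge. Optimality in \eqref{slp}, allowing for the rounding of $\omega$, gives
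\[
\omega(\partial X\setminus\Sx)-\omega(\partial X\cap\Sx)\le2\omega(\partial Y)+1/m.
\]
By Lemma~\ref{lem:margin}, the left side is at least $(1-\gamma)m^\gamma\mu(X)$. The nodes with $\hat x_i>x_i$ are treated symmetrically, and nodes of potential zero are labelled or have no mass. Lemma~\ref{lem:isolate} now yields
\begin{equation}\label{det}
\err(\hat\vx)\le\frac2{(1-\gamma)m}+\sum_{u\in\R}\Big(2a_\M(u)+\frac{8\,(6a_\M(u))^{1-\gamma}\Delta^\gamma}{(1-\gamma)m^\gamma}\Big).
\end{equation}
The right side is concave and increasing in each influence. Lemmas~\ref{lem:flow} and~\ref{lem:sampler} give $\Ex\,a_\M(u)\le3/m$. The expected error is therefore at most $152\,k\Delta^\gamma/((1-\gamma)m)$, which implies \eqref{main}.

By Markov's inequality, one run of Step~3 leaves a given node with influence above $6/m$ with probability at most $1/2$. After the stated number of runs, monotonicity and a union bound show that all influences are at most $6/m$ with probability at least $1-\delta$. Then \eqref{det} gives the simultaneous bound. The running time follows from Lemma~\ref{lem:flow}.
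\end{proof}

\subsection*{The lower bound}

Our graphs have an acyclic orientation from \emph{parents} to \emph{children}. The \emph{load} $U_i$ of a node is the weight of its parent edges. A node of \emph{gain} $A_i$ divides the total weight $A_iU_i$ equally among its child edges. Parallel edges are merged by adding their weights.

\begin{lemma}\label{lem:local}
Suppose that at each $i\notin\R$, boundary edges make up a fraction at most $\alpha_i$ of the weight $D_i$ of its child edges, and at most $\beta_i$ of its load. If
\begin{equation}\label{gain}
\big(1-(\kappa+1)\alpha_i\big)D_i\ge\big(1+(\kappa-1)\beta_i\big)U_i
\end{equation}
at all these nodes, then \eqref{nnsp} holds.
\end{lemma}

\begin{proof}
By \eqref{gain}, the non-boundary child weight at $i$ exceeds the non-boundary parent weight by at least $\kappa$ times the boundary weight at $i$. Sum this over $i\in X\subseteq\V\setminus\R$. Non-boundary edges inside $X$ cancel, and \eqref{cuts} follows.
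\end{proof}

We first compute the functions of Assumption~\ref{ass} by nearly unanimous votes.

\begin{lemma}\label{lem:key}
Let $r=2\lceil\kappa\rceil+2$. For some $Q=\exp(O(r^2\log^2r\cdot\log\log n))$ there are $n$ rooted trees, disjoint except for shared leaves, with a gain and a Boolean function of $y$ at each node, such that:
\begin{enumerate}
\item[(i)] Root $o$ carries $F_o$. Each tree has at most $Q$ nodes, and there are at most $Q$ leaves in total.
\item[(ii)] For every key, \eqref{gain} holds with $\beta_i=1$ at every node other than a leaf. All gains are at least $2\kappa$.
\item[(iii)] Give each leaf one external child. A load $U$ at a root then gives each edge below it weight at least $U$, and contributes total weight at most $QU$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s$ be the least positive integer with $s\ge r\log_2(r(2s+1))$, so $r\le s=O(r\log r)$. Make the circuits layered, of positive depth, with the key bits as layer zero. A \emph{test} $(J,P)$ consists of a set $J$ of at most $2s$ gates in one layer and a set $P\subseteq\{0,1\}^J$. Its value indicates whether the values of these gates lie in $P$. The root tests the output gate. A test receives children by the first applicable rule below, and is a leaf if none applies. Identical leaves are identified.

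\emph{Rule 1: $|P|>r$.} Split $P$ into $r$ parts $P_i$ of nearly equal size, and take the children $(J,P\setminus P_i)$. On any input, at most one child disagrees with the parent.

\emph{Rule 2: $|J|>s$.} The edges of the cube $\{0,1\}^J$ with exactly one endpoint in $P$ span at most $q=r(2s+1)$ vertices. A subgraph of a cube on at most $q$ vertices has average degree at most $\log_2q$ \cite{cfgs}. By repeatedly removing a vertex of least degree, we can assign each of these edges to one of its endpoints so that no vertex receives more than $\log_2q\le s/r$.

For $j\in J$, flip the value of the test at each vertex that received an edge in direction $j$. The result does not depend on coordinate $j$, so it is a test $(J\setminus\{j\},P_j)$ with $|P_j|\le|P|$. Take these $|J|$ tests as children. On any input, at most a fraction $1/r$ of them disagree.

\emph{Rule 3: $J$ is not in layer zero.} Take one child, which expresses the same function through the at most $2s$ inputs of $J$.

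Rule 1 shrinks $|P|\le4^s$ by a factor $1-1/(2r)$ or better, so it applies $O(rs)$ times per circuit layer along a branch. Rule 2 applies at most $s$ times per layer. The trees thus have depth $O(rs\log\log n)$ and at most $2s$ children per node. There are at most $(\ell+1)^s(2^s+1)^r$ distinct leaves. Give every node gain $2s$. Then (ii) holds because $(\kappa+1)/r\le1/2$ and $s\ge\kappa$. The depth bound gives (i) and (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By slightly increasing $\kappa$ and decreasing $\eta$, we may assume $\kappa$ is rational. Fix a large even constant $K$ and let $n=K^h$. The \emph{addresses} are the $n$ leaves of a complete $K$-ary tree. We identify each vertex $B$ of this tree with its set of addresses. The signal depends on a uniformly random address $a$ and an independent key $y$.

\emph{Storing the key.} Take two constant nodes, with values $0$ and $1$. For each address $a'$ and bit $c$, take a copy of the network of Lemma~\ref{lem:key} whose leaves have constant node $c$ as their child. If $a'=a$, the nodes of this copy carry their functions of $y$. Otherwise they all carry $c$. Call its roots $[o,\{a'\},c]$, for $o=1,\dots,n$.

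\emph{Merging the addresses.} Let $B$ be an inner vertex with children $B_1,\dots,B_K$. For each output $o$, bit $c$, and word $z\in\{0,1,*\}^K$ with $j\in\{0,1,\dots,K/2\}\cup\{K\}$ stars, create a node of \emph{level} $j$. Its value is
\[
c\ \text{ if }a\notin B,\qquad
z_i\ \text{ if }a\in B_i\text{ and }z_i\ne*,\qquad
F_o(y)\ \text{ if }a\in B_i\text{ and }z_i=*.
\]
Values at level zero do not depend on $o$, and we identify these nodes across outputs. Call the node of level $K$ by the name $[o,B,c]$. Like the roots above, it carries $F_o(y)$ if $a\in B$, and $c$ otherwise. Children are assigned as follows, where words refer to nodes with the same $(o,B,c)$.
\begin{center}
\begin{tabular}{lll}
level & children & fraction disagreeing\\\hline
$K$ & all words with $K/2$ stars & $\le1/4$\\
$2\le j\le K/2$ & the $2j$ words with one star replaced by a bit & $\le1/(2j)$\\
$1$, star at $i$ & the two such words, $[o,B_i,0]$ and $[o,B_i,1]$ & $\le1/4$\\
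$0$ & constant node $c$ & $0$ if $a\notin B$
\end{tabular}
\end{center}
Let $B^*$ be the set of all addresses. Attach to each $[o,B^*,c]$ a path of unit-weight edges, oriented towards it, whose nodes all carry $F_o(y)$. The $2n$ paths have equal length, just enough to contain $90\%$ of all nodes.

Give the levels $K$, $K/2$, $1$ and $0$ the gain $A_*=4\kappa/(3-\kappa)$. Give each level $2\le j<K/2$ the gain
\[
A_j=\Big(1+\frac4K\Big)\frac{2j}{2j-\kappa-1}.
\]
These gains are finite and positive because $\kappa<3$.

\emph{Resolvability.} Let $\R$ consist of the constant nodes, the leaves of the two copies at address $a$, and the level-zero nodes with $a\in B$. It depends only on $a$, and
\[
|\R|\le2+2Q+2^{K+1}h=(\log n)^{O(1)}.
\]
The gain $A_*$ satisfies \eqref{gain} with $\alpha=1/4$ and $\beta=1$. A node of level $2\le j<K/2$ has $K-j$ parents, whose edges have equal weight by symmetry, and at most one of them disagrees. So $\beta\le2/K$, and $A_j$ satisfies \eqref{gain}. The paths contain no boundary edges. The copies at address $a$ are covered by Lemma~\ref{lem:key}(ii), and in the other copies $\alpha=0$. By Lemma~\ref{lem:local}, $\R$ is a resolving set.

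\emph{Total weight.} Let $A=A_*^3\prod_{j=2}^{K/2-1}A_j$ be the product of the gains from level $K$ down to level $1$. We have $A_*\ge2$ and $A_j\ge j/(j-1)$, while
$\ln\frac{2j}{2j-\kappa-1}=\frac{\kappa+1}{2j}+O(j^{-2})$. Hence
\[
2K\le A\le CK^{(\kappa+1)/2},
\]
where $C$ depends only on $\kappa$.

If both nodes $[o,B,c]$ have load $U$, then each $[o,B_i,c]$ has load $AU/(2K)\ge U$. All edge weights are therefore bounded below by a positive constant depending on $K$, and we rescale them to be at least one. The merging edges of one output have total weight $O(A^h)$, and the key networks multiply this by at most $O(Q)$. There are $O(n^2Q)$ nodes, so the paths add weight $O(n^2Q)$. Thus, for $K$ large enough and all large $n$,
\[
n\le\Lambda=O(nQA^h)\le n^{(\kappa+3)/2+\eta}.
\]
The sampling sets in the theorem consequently have $|\M|\le n/100$.

\emph{Hardness.} Fix such an $\M$. With probability at least $0.99$ over $a$, it misses both copies at address $a$. The observed labels are then determined by $a$ and by at most $n/100$ of the bits $F_o(y)$, namely those whose merging nodes of positive level or paths meet $\M$.

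Given a string $b\in\{0,1\}^n$, draw $a$ and reject if $\M$ meets one of its copies. Otherwise simulate the labels with $b_o$ in place of $F_o(y)$, and run the decoder on them and on $\R$. Pick a uniformly random node, and accept if it lies on a path of some output $o$ and its estimate differs from $b_o$.

This test has size polynomial in $n$. For uniform $b$, it accepts with probability at least $0.99^2\cdot0.9/2>0.44$. For $b=(F_o(y))_o$, its acceptance probability is at most $\Ex\err(\hat\vx)$. Assumption~\ref{ass} gives $\Ex\err(\hat\vx)\ge0.44-o(1)$. This is uniform in $\M$, because the best $\M$ can be built into the circuit, so it also covers random sampling sets.
\end{proof}

\subsection*{Constants above three}

\begin{proof}[Proof of Proposition~\ref{prop:three}]
Call a set $A$ \emph{$\theta$-anchored at $Z$} if $W(X,\V\setminus A)\le\theta W(\partial X)$ for all $X\subseteq A\setminus Z$. Under intersection, the parameters $\theta$ add and the anchor sets are united. If $\theta<1$ and $\emptyset\ne A\ne\V$, taking $X=A$ shows that $A$ meets $Z$. Fix $\theta=1/(\kappa+1)<1/4$. By \eqref{cuts}, each class $C_b=\{i:x_i=b\}$ is $\theta$-anchored at $\R$.

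Let $H(\M,Z)$ be the union of all sets that avoid $\M$ and are $2\theta$-anchored at $Z$. Put $q=\lfloor m/k\rfloor$. For nonempty sets $Z_0,\dots,Z_q$, the sets $H(\bigcup_{j\ne i}Z_j,Z_i)$ are pairwise disjoint. Otherwise some nonempty set would be $4\theta$-anchored at $Z_i\cup Z_j$ while avoiding it.

Now draw the $Z_i$ independently from any distribution on nonempty sets of size at most $k$, and let $\M=Z_1\cup\dots\cup Z_q$. By symmetry, $\Ex\mu(H(\M,Z_0))\le1/(q+1)\le k/m$. The minimax theorem gives a single distribution of $\M$ with $\Ex\mu(H(\M,\R))\le k/m$ for every $\R$.

It remains to decode outside $H(\M,\R)$. For each observed label $b$, start with $A=\V\setminus(\M\setminus C_b)$. As long as
\[
G(X)=W(X,\V\setminus A)-\theta W(\partial X),\qquad X\subseteq A\setminus(\R\cup\M),
\]
has a positive maximum, remove an inclusion-minimal maximizer $X$ from $A$. Finding it is a minimum cut computation. The inclusion $C_b\subseteq A$ is preserved. Indeed, for $X'=X\cap C_b$, the bound $2\theta\le1$ gives
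\[
G(X)-G(X\setminus X')\le W(X',\V\setminus C_b)-\theta W(\partial X')\le0,
\]
so $X'=\emptyset$ by minimality. The final set $A_b$ is $\theta$-anchored at $\R\cup\M$.

Give node $v$ any label $b$ with $v\in A_b$, if there is one. Suppose $v$ does not receive its true label. Then either $C_{x_v}$ avoids $\M$, or $v\in A_b\cap C_{x_v}$ for some $b\ne x_v$. In both cases $v$ lies in a set that avoids $\M$ and is $2\theta$-anchored at $\R$.
\end{proof}

\subsection*{Random labels}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
(a) Write $\pi_v^\M$ for the absorbed masses when the source is a unit mass at $v$. We first show that
\begin{equation}\label{vote}
\pi_v^\M\{o:x_o\ne x_v\}\le\frac{1+\ln\Lambda}\kappa+\sum_{u\in\R\setminus\M}\pi_v^{\M\cup\{u\}}(u).
\end{equation}
Suppose first that $\R\subseteq\M$, and let $C=\{i:x_i=x_v\}$. The left side is the net flow out of $C$, which is at most $\sum_{i\in C,j\notin C}W_{ij}\varphi_i$. By \eqref{nnsp}, applied to $\varphi\mathbf 1_C$, this is at most $\|\mD\varphi\|_1/\kappa$. Each edge leaving $\{\varphi>c\}$ carries more than $c$ times its weight, and the total outflow is at most one. Since $\varphi\le1$,
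\[
\|\mD\varphi\|_1=\int_0^1W(\partial\{\varphi>c\})\,dc\le\int_0^1\min\{\Lambda,1/c\}\,dc=1+\ln\Lambda.
\]
For general $\M$, apply this case to $\M\cup\R$. By Lemma~\ref{lem:flow}, $\pi_v^{\M\cup\R}$ is at most $\pi_v^\M$ on $\M$, and at most $\pi_v^{\M\cup\{u\}}(u)$ at $u\in\R\setminus\M$. This proves \eqref{vote}.

Next we build a weak learner for a distribution $\rho$ on the labelled nodes. Apply Lemma~\ref{lem:sampler} to the rule $\sum_v\rho_v\pi_v^\M$, with $m=60k$. With probability at least $1/2$, the resulting set $\M$ gives $\R$ total influence at most $1/10$.

The nodes of this $\M$ need not be labelled. Assign each $o\in\M$ an observed label $g_o$ that maximizes $\sum_v\rho_v\pi_v^\M(o)\mathbf 1\{x_v=g_o\}$. This choice minimizes the computable loss
\[
\sum_v\rho_v\,\pi_v^\M\{o:g_o\ne x_v\}.
\]
Comparing with $g_o=x_o$ and using \eqref{vote}, we see that the loss is at most $1/5$ with probability at least $1/2$. Repeat until it is. At every node $v$ of the graph, predict the plurality label under $\pi_v^\M$, breaking ties by a fixed rule. This hypothesis has $\rho$-error at most $2/5$.

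Now boost as in \cite{fs}. Start with weight one on each distinct labelled node. In each round, call the weak learner and multiply the weights of the misclassified nodes by $3/2$. The total weight grows by at most $6/5$ per round. For $L=\lceil50\ln N\rceil$ we have $(3/2)^{L/2}>N(6/5)^L$, so the plurality vote of $L$ rounds is correct on the whole sample.

For a fixed signal, the output is determined by $mL$ pairs consisting of a node and a label value, so there are at most $N^{2mL}$ possible outputs. By a union bound, $\lceil(2mL\ln N+\ln(1/\delta))/\varepsilon\rceil$ samples exclude all those with error above $\varepsilon$, except with probability $\delta$.

(b) Apply Lemma~\ref{lem:key} with $\kappa=\lceil(2\ln n)^{1/2-\eta}\rceil$, so that $Q=n^{o(1)}$. Give all leaves one common child of value zero, and assign weights as if each root had load one. Then $n\le\Lambda\le nQ$. By Lemma~\ref{lem:local}, the leaves and their child form a resolving set of size at most $Q+1$.

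Let $\mu$ be uniform on the $n$ roots. A sample of size $\Lambda^{1-\eta}=o(n)$ reveals only $o(n)$ of the bits $F_o(y)$. If these bits were uniform and independent, the expected error would be at least $1/2-o(1)$. By Assumption~\ref{ass}, the same holds for the actual signal.
\end{proof}

\end{document}
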